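\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}_2}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Dt}{\mathsf{D}_t}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Smooth Irrotational Water Waves as Limits of Iterated Generalized Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

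\begin{document}
\maketitle

\begin{abstract}
We study the iteration in which each new measure minimizes an energy plus the Wasserstein barycenter functional of the two previous measures, with weights $2$ and $-1$. For nonnegative lower semicontinuous energies that are convex along generalized geodesics, it is uniquely solvable and energy stable for every time step $\tau$. For a convex potential with the constraint that the density be at most one, it turns sets into sets. We prove that these sets converge, at the optimal rate $O(\tau)$ and in every dimension, to the free-surface Euler flow from which the first two are sampled. This holds for smooth irrotational flows without surface tension or enclosed cavities that satisfy the Taylor sign condition, in the whole space or in a rectangular tank (with smooth reflection in the side walls). The same rate holds for smooth potential flows of a polytropic gas with a physical vacuum boundary. For a gas on the line with bounded data, a subsequence converges for all times to a weak entropy solution.
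\end{abstract}

\section{Introduction and main results}

In this paper we show that the motion of an ideal fluid with a free surface can be generated by repeatedly taking barycenters with a negative weight. Let $H$ be a separable Hilbert space and let $(\PP(H),W_2)$ be its quadratic Wasserstein space. Tornabene, Veneroni and Savar\'e \cite{TVS} call \emph{generalized barycenter} of a signed measure $\lambda$ of total mass one any minimizer of $\mu\mapsto\int W_2^2(\mu,\nu)\dd\lambda(\nu)$. They prove that it is unique when $\lambda^+$ is an atom. They also observe that, on the line, the state of a system of sticky particles is a generalized barycenter of two early states.

That observation uses the flatness of $\PP(\R)$ and the absence of forces. We ask what it becomes in higher dimension and in the presence of pressure. Given an energy $\F:\PP(H)\to[0,+\infty]$, a step $\tau>0$ and two starting measures, we consider the iteration
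\begin{equation}\label{eq:scheme}
 \rho_{k+1}=\argmin_{\mu\in\PP(H)}\left\{\frac{2W_2^2(\mu,\rho_k)-W_2^2(\mu,\rho_{k-1})}{2\tau^2}+\F(\mu)\right\}.
\end{equation}
For $\F=0$, $\rho_{k+1}$ is the generalized barycenter of $2\delta_{\rho_k}-\delta_{\rho_{k-1}}$. With a Hilbert distance in place of $W_2$, \eqref{eq:scheme} is the implicit discretization of Newton's equation $\ddot x=-\nabla\F(x)$. The formula involves only distances and the energy. No velocity or particle label is carried from one step to the next, and no geodesic has to be prolonged.

Our main examples are the following \emph{fluid energies}. Let $\D\subset\R^d$ be closed and convex with nonempty interior. Let $G\in C^\infty(\R^d)$ be convex, with bounded Hessian, and nonnegative on $\D$. For $1<\gamma\le\infty$ set
\begin{equation}\label{eq:F}
 \F(\rho)=\int_\D\big(U(\rho)+G\rho\big)\dd x
\end{equation}
if $\rho$ is a density on $\D$, and $\F=+\infty$ otherwise. For a gas, $\gamma<\infty$ and $U(r)=r^\gamma/\gamma$. For a liquid, $\gamma=\infty$, and $U=0$ on $[0,1]$, $U=+\infty$ on $(1,\infty)$.

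\begin{theorem}\label{th:scheme}
Let $\F:\PP(H)\to[0,+\infty]$ be lower semicontinuous and convex along generalized geodesics. Let $\tau>0$ and $\rho_0,\rho_1\in\PP(H)$, with $\F(\rho_1)<\infty$.

(i) The iteration \eqref{eq:scheme} defines a unique sequence. For all $k\ge1$ and $\sigma\in\PP(H)$,
\begin{multline}\label{eq:evi}
 \frac{W_2^2(\rho_{k+1},\sigma)-2W_2^2(\rho_k,\sigma)+W_2^2(\rho_{k-1},\sigma)}{2\tau^2}\\
 \le\frac{W_2^2(\rho_k,\rho_{k-1})}{\tau^2}+\F(\sigma)-\F(\rho_{k+1}),
\end{multline}
and the total energy $\frac1{2\tau^2}W_2^2(\rho_k,\rho_{k-1})+\F(\rho_k)$ is nonincreasing in $k$.

(ii) Let $\F$ be given by \eqref{eq:F} with $\gamma=\infty$. If $\rho_0$ and $\rho_1$ are characteristic functions of subsets of $\D$, then every $\rho_k$ is the characteristic function of a set $\Omega_k\subset\D$.
\end{theorem}

Thus any two shapes of unit volume and finite second moment generate an infinite sequence of shapes. To identify its limit we consider two geometries:
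\begin{itemize}
\item the \emph{drop}: $\D=\R^d$, with $G$ as above (for instance $G=0$);
\item the \emph{tank}: $\D=[0,\ell_1]\times\dots\times[0,\ell_{d-1}]\times[0,\infty)$ and $G=gx_d$, with $g>0$.
\end{itemize}
An irrotational flow is described by a velocity potential $\Phi$ and a function $P$, which is the pressure of the liquid or the enthalpy of the gas. The fluid occupies $\Omega(t)=\{x\in\D:P(t,x)>0\}$. Its density is $\bar\rho(t)=\one_{\Omega(t)}$ if $\gamma=\infty$, and $\bar\rho(t)=P^{1/(\gamma-1)}\one_{\Omega(t)}$ if $\gamma<\infty$. With $\Dt=\partial_t+\nabla\Phi\cdot\nabla$, the Euler equations consist of Bernoulli's law
\begin{equation}\label{eq:bernoulli}
 \partial_t\Phi+\tfrac12|\nabla\Phi|^2+P+G=0\quad\text{in }\Omega(t),
\end{equation}
together with
\begin{align}
 &\Delta\Phi=0\ \text{ in }\Omega(t),\qquad \Dt P=0\ \text{ on }\D\cap\{P=0\}, &&\text{if }\gamma=\infty,\label{eq:liquid}\\
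 &\Dt P+(\gamma-1)P\Delta\Phi=0\ \text{ in }\Omega(t), &&\text{if }\gamma<\infty.\label{eq:gas}
\end{align}
Equations \eqref{eq:bernoulli}--\eqref{eq:liquid} are the water wave problem without surface tension.

\begin{definition}\label{def:regular}
A \emph{regular flow} on $[0,T]$ is a solution of these equations, of unit mass, with $\Phi,P\in C^\infty([0,T]\times\R^d)$ and the following properties.
\begin{itemize}
\item[(a)] The set $\{P\ge0\}\cap([0,T]\times\D)$ is compact, and $\nabla P\ne0$ at its points where $P=0$.
\item[(b)] In the tank, $\Phi$ and $P$ are even with respect to each side wall, and $P>0$, $\partial_d\Phi=0$ on the bottom.
\item[(c)] If $\gamma=\infty$, no connected component of $\D\setminus\overline{\Omega(t)}$ is bounded.
\end{itemize}
\end{definition}

No equation is imposed outside the closure of the fluid, so $\Phi$ and $P$ are just extensions of functions that are smooth up to the free surface. The nondegeneracy in (a) is the Taylor sign condition for a liquid and the physical vacuum condition for a gas. The free surface need not be a graph, and no smallness is required. For the local existence theory we refer to \cite{wu,lindblad,ABZ} for liquids and to \cite{CS,JM} for gases. Our main result is the following.

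\begin{theorem}\label{th:main}
Let $d\ge1$ and $1<\gamma\le\infty$, and let $(\Phi,P)$ be a regular flow on $[0,T]$ in one of the two geometries. Run \eqref{eq:scheme} with the energy \eqref{eq:F}, starting from $\rho_0=\bar\rho(0)$ and $\rho_1=\bar\rho(\tau)$. Write the optimal map from $\rho_k$ to $\rho_{k-1}$ as $\id-\tau v_k$. There are $C,\tau_0>0$ such that, for $\tau\le\tau_0$ and $\tau\le k\tau\le T$,
\begin{equation}\label{eq:rate}
 W_2\big(\rho_k,\bar\rho(k\tau)\big)+\left(\int_{\Omega(k\tau)}|v_k-\nabla\Phi(k\tau)|^2\dd\rho_k\right)^{1/2}\le C\tau .
\end{equation}
If $\gamma=\infty$, then $\rho_k=\one_{\Omega_k}$ and
\begin{equation}\label{eq:sets}
 |\Omega_k\,\triangle\,\Omega(k\tau)|\le C\tau .
\end{equation}
\end{theorem}

An oscillating liquid drop shows that the rate cannot be improved (Section \ref{ssec:example}). The proof rests on a stability estimate, Theorem \ref{th:stab}, which is valid for general $H$ and $\F$.

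On the line we can follow the iteration beyond the formation of shocks. This extends the link with sticky particles to every polytropic pressure.

\begin{theorem}\label{th:1d}
Let $\D=\R$, $G=0$ and $1<\gamma<\infty$. Let $\rho^0$ be a bounded probability density and let $u^0\in L^\infty(\R)$. Take uniformly bounded approximations $(\rho^0_\tau,u^0_\tau)\to(\rho^0,u^0)$ a.e.\ such that the probability density $\rho_\tau^0$ is continuous and positive on a bounded open interval and zero elsewhere, $u_\tau^0\in C^1(\R)$, and $\tau|\partial_xu^0_\tau|\le\frac12$. Start \eqref{eq:scheme} from
\[
 \rho_{-1}=(\id-\tau u_\tau^0)_\sharp\rho_\tau^0,\qquad\rho_0=\rho_\tau^0 .
\]
Let $\rho_\tau(t)$ be the piecewise geodesic curve with $\rho_\tau(k\tau)=\rho_k$, and let $u_\tau$ be its velocity field. Then every sequence $\tau\to0$ has a subsequence along which $(\rho_\tau,\rho_\tau u_\tau)$ converges boundedly and a.e.\ in $(0,\infty)\times\R$ to a weak entropy solution of
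\begin{equation}\label{eq:euler1d}
 \partial_t\rho+\partial_x(\rho u)=0,\qquad \partial_t(\rho u)+\partial_x\big(\rho u^2+\tfrac{\gamma-1}{\gamma}\rho^\gamma\big)=0
\end{equation}
with initial data $(\rho^0,\rho^0u^0)$.
\end{theorem}

For $d\ge2$ the iteration also continues for all times, but we do not identify its limits after the flow has ceased to be regular. Flows with vorticity are not covered, since the discrete velocities are gradients.

\subsection{Literature review and related problems}

\subsubsection*{Barycenters with negative weights}
Barycenters with positive weights are due to Agueh and Carlier \cite{AC}. One positive and one negative weight occur in the BDF2 scheme for gradient flows of Matthes and Plazotta \cite{MP}, and in the metric extrapolation of Gallou\"et, Natale and Todeschi \cite{GNT24,GNT25}. The relation with sticky particles is discussed in \cite{GNT24,TVS} and rests on the projection formula of \cite{NS}. Duality theories for general signed weights are developed in \cite{JZ,GNT26}. The convexity behind Theorem \ref{th:scheme}-(i) is that of \cite{MP,TVS}.

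\subsubsection*{Newton's equation in metric spaces}
We regard \eqref{eq:scheme} as a second-order counterpart of the scheme of Jordan, Kinderlehrer and Otto \cite{JKO}. The closest recent work is by Fornasier, Klemenc and Scagliotti. In \cite{FKS1} they construct Newtonian motions by a predictor--corrector scheme, under an assumption on the geodesics of the space. For the Wasserstein space they run the scheme on random variables \cite{FKS2}. The accelerated scheme of \cite{AJKO} likewise keeps track of the momentum of each particle. By contrast, \eqref{eq:scheme} is a recursion on measures alone. For $\F=0$, inequality \eqref{eq:evi} is a discrete form of the inequality defining the quasigeodesics of Perelman and Petrunin \cite{petrunin}.

\subsubsection*{Optimal transport and ideal fluids}
Variational time discretizations of gas dynamics, with the velocity as a second unknown, were introduced in \cite{GW,CSW}; convergence to measure-valued solutions is proved in \cite{CSW}. Following Brenier \cite{brenier}, the particle methods of \cite{GM,GMN} were shown to converge to smooth flows in a fixed domain. Schemes with a density constraint and a free boundary were proposed in \cite{MPr,levy}. Liu, Pego and Slep\v cev \cite{LPSl} identified potential flows of drops as the critical paths of the Wasserstein action among shapes. They showed that the infimum of this action is in general not attained, so that these flows cannot in general be obtained by least action. To our knowledge, Theorem \ref{th:main} is the first result that recovers water waves from minimization problems involving only the Wasserstein distance and the potential energy of shapes.

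We use the relative energy method of Dafermos \cite{dafermos}, as do \cite{brenier,GM,GMN}. Measuring the error in an interface by a weighted volume is familiar from weak--strong uniqueness results such as \cite{FH}. The difficulty specific to \eqref{eq:scheme} is that the three optimal plans between $\rho_{k-1}$, $\rho_k$, $\rho_{k+1}$ are in general incompatible when $d\ge2$. The velocity that enters a step is therefore not the one produced by the previous step. On the line this difficulty disappears, and \eqref{eq:scheme} becomes the implicit Lagrangian scheme studied for elastodynamics by Demoulini, Stuart and Tzavaras \cite{DST}. Theorem \ref{th:1d} follows their compensated compactness strategy, with additional arguments for the vacuum.

\subsection{Plan of the paper}
Section \ref{sec:setting} lists the results that we quote. Section \ref{sec:one} treats the one-dimensional case, and Section \ref{sec:scheme} contains the proof of Theorem \ref{th:scheme}. The stability estimate is established in Section \ref{sec:stab}. In Section \ref{sec:main} we deduce Theorem \ref{th:main} from it and show that the rate is optimal.

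\section{Setting and notation}\label{sec:setting}

\subsection{Wasserstein distance}
Our reference is \cite{AGS}. For square integrable $H$-valued random variables we write $\langle X,Y\rangle=\E[X\cdot Y]$ and $\|X\|^2=\langle X,X\rangle$. A pair $X\sim\mu$, $Y\sim\nu$ is \emph{optimal} if $\|X-Y\|=W_2(\mu,\nu)$. Equivalently, it maximizes $\langle X,Y\rangle$ among pairs with these laws. If $\theta$ is convex with Lipschitz gradient, then $(Y,\nabla\theta(Y))$ is optimal.

By the gluing lemma, after enlarging the probability space, we can add a variable having a prescribed joint law with a given one. The joint laws with finitely many prescribed marginals in $\PP(H)$ form a compact set for $W_2$.

Let $\rho,\nu\in\PP(\R^d)$ be densities. The optimal plan is induced by a map $S=\nabla\beta$, with $\beta$ convex and lower semicontinuous, and $\beta,\beta^*$ solve the dual problem. At $\rho$-a.e.\ point, $S$ has a symmetric nonnegative differential in the sense of Alexandrov, and \cite[Theorem 4.4]{mccann}
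\begin{equation}\label{eq:MA}
 \rho(x)=\nu(S(x))\det\nabla S(x).
\end{equation}

\subsection{Generalized geodesics}
If $(Y,X_0)$ and $(Y,X_1)$ are optimal, the laws $\mu_t$ of $X_t=(1-t)X_0+tX_1$ form a \emph{generalized geodesic}, whose base is the law of $Y$. We call $\F$ \emph{convex along generalized geodesics} if $\F(\mu_t)\le(1-t)\F(\mu_0)+t\F(\mu_1)$ along every such curve whose base and endpoints have finite energy. The energies \eqref{eq:F} are lower semicontinuous and have this property \cite[Section 9.3]{AGS}; for $\gamma=\infty$ it also follows by letting $\gamma\to\infty$.

\begin{lemma}[\cite{MP}; {\cite[Section 5]{TVS}}]\label{lem:convex}
Let $\mathcal E(\mu)=2W_2^2(\mu,\nu)-W_2^2(\mu,\nu')$. Along every generalized geodesic with base $\nu$,
\[
 \mathcal E(\mu_t)\le(1-t)\mathcal E(\mu_0)+t\mathcal E(\mu_1)-t(1-t)W_2^2(\mu_0,\mu_1).
\]
\end{lemma}

\begin{proof}
Choose $Z\sim\nu'$ with $(X_t,Z)$ optimal, and let $f(X)=2\|X-Y\|^2-\|X-Z\|^2$. Then $\mathcal E(\mu_t)\le f(X_t)$ and $f(X_i)\le\mathcal E(\mu_i)$ for $i=0,1$. Moreover $f(X)-\|X\|^2$ is affine, and $\|X_0-X_1\|\ge W_2(\mu_0,\mu_1)$.
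\end{proof}

\subsection{Entropy solutions}
Let $\gamma<\infty$. In terms of the specific volume $s=1/\rho$, set
\[
 e(s)=\frac{s^{1-\gamma}}\gamma,\qquad p=-e',\qquad \lambda=\sqrt{e''},\qquad c(s)=\int_s^\infty\lambda=\frac{2\,s^{(1-\gamma)/2}}{\sqrt{\gamma-1}} .
\]
Let $\omega$ be the probability measure on $(-1,1)$ proportional to $(1-z^2)^{\frac{3-\gamma}{2(\gamma-1)}}\dd z$. For $\psi\in C^2(\R)$ define
\[
 \bar\eta(s,v)=\int\psi(v+c(s)z)\dd\omega(z),\qquad \bar q(s,v)=\lambda(s)\int z\,\psi(v+c(s)z)\dd\omega(z).
\]
Differentiation and an integration by parts in $z$ give
\begin{equation}\label{eq:pair}
 \partial_v\bar q=-\partial_s\bar\eta,\qquad\partial_s\bar q=p'(s)\,\partial_v\bar\eta .
\end{equation}
For $\psi(\xi)=\xi^2/2$ one finds $\bar\eta=v^2/2+e(s)$. The functions $\eta=\rho\,\bar\eta(1/\rho,u)$ and $q=u\eta+\bar q(1/\rho,u)$, extended by zero at $\rho=0$, are the weak entropy pairs of \eqref{eq:euler1d}, see \cite{LPT}. A bounded pair $(\rho,u)$ with $\rho\ge0$ is a \emph{weak entropy solution} if
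\begin{equation}\label{eq:entropy}
 \int_0^\infty\!\!\int_\R(\eta\,\partial_t\varphi+q\,\partial_x\varphi)\dd x\dd t+\int_\R\eta(\rho^0,u^0)\varphi(0,x)\dd x\ge0
\end{equation}
for all convex $\psi\in C^2$ and all $0\le\varphi\in C^1_c([0,\infty)\times\R)$. Affine functions $\psi$ give \eqref{eq:euler1d}.

\begin{theorem}[\cite{diperna,chen,LPT,LPS}]\label{th:cc}
Let $1<\gamma<\infty$, and let $(\rho_j,u_j)$, with $\rho_j\ge0$, be uniformly bounded on $(0,\infty)\times\R$. Assume that for every $\psi\in C^2(\R)$ the sequence $\partial_t\eta(\rho_j,u_j)+\partial_xq(\rho_j,u_j)$ is precompact in $H^{-1}_{\rm loc}$. Then a subsequence of $(\rho_j,\rho_ju_j)$ converges a.e.
\end{theorem}

\section{The one-dimensional case}\label{sec:one}

We work under the assumptions of Theorem \ref{th:1d}. The sequence $(\rho_k)$ exists by Theorem \ref{th:scheme}-(i), whose proof is independent of this section. Let $X_k\in L^2(0,1)$ be the quantile function of $\rho_k$, and set
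\[
 s_k=X_k',\qquad v_k=\frac{X_k-X_{k-1}}\tau .
\]
Quantile functions represent $\PP(\R)$ isometrically. Hence $X_{k+1}$ minimizes
\begin{equation}\label{eq:lag}
 \frac1{2\tau^2}\int_0^1|X-(2X_k-X_{k-1})|^2\dd m+\int_0^1e(X')\dd m
\end{equation}
among nondecreasing functions, where $X'$ denotes the a.e.\ derivative.

\begin{lemma}\label{lem:ode}
For every $k\ge0$, the functions $X_{k+1}$, $s_{k+1}$, $v_{k+1}$ belong to $C^1(0,1)$, with $s_{k+1}>0$. The pressure $p(s_{k+1})$ tends to zero at both endpoints, and
\begin{equation}\label{eq:psystem}
 s_{k+1}-s_k=\tau\,\partial_mv_{k+1},\qquad v_{k+1}-v_k=-\tau\,\partial_mp(s_{k+1}).
\end{equation}
\end{lemma}

\begin{proof}
Since $X_{-1},X_0\in C^1(0,1)$, we may assume by induction that $V=2X_k-X_{k-1}$ is $C^1$. Let $X=X_{k+1}$ and $\Pi(m)=\tau^{-2}\int_0^m(V-X)$. Adding constants to $X$ in \eqref{eq:lag} gives $\Pi(1)=0$. The energy is finite, so $0<X'<\infty$ a.e. Adding small multiples of primitives of bounded functions supported in $\{X'\ge\delta\}$, $\delta>0$, gives
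\[
 \Pi=p(X')>0\quad\text{a.e.}
\]

Suppose that $\Pi(m_0)=0$ at an interior point. Near $m_0$ we then have $X'=p^{-1}(\Pi)>V'$ a.e., so $V-X$ decreases and $\Pi$ is concave. A nonnegative concave function with an interior zero vanishes identically, which is a contradiction. Thus $\Pi>0$ on $(0,1)$.

Let $\xi$ be the restriction to a compact interval of the singular part of the measure ${\rm d}X$. Adding small multiples of $m\mapsto\xi((0,m])$ preserves monotonicity and does not change $X'$. This gives $\int\Pi\dd\xi=0$, so $\xi=0$. Therefore $X$ is a primitive of the continuous function $p^{-1}(\Pi)$. It follows that $\Pi\in C^2(0,1)$, which yields the stated regularity and \eqref{eq:psystem}.
\end{proof}

\begin{lemma}\label{lem:region}
There is $M$, independent of $\tau$, such that $|v_k|+c(s_k)\le M$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Choose $M$ so that the bound holds for $k=0$, and assume it for $k$. Let $w_k=v_k+c(s_k)$. Since $c$ is convex, $c'=-\lambda$ and $p'=-\lambda^2$, equations \eqref{eq:psystem} give
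\[
 w_{k+1}+\tau\lambda(s_{k+1})\,\partial_mw_{k+1}\le w_k\le M .
\]
So $w_{k+1}$ is decreasing wherever it exceeds $M$. If $w_{k+1}(m_0)>M$, it follows that $w_{k+1}\ge w_{k+1}(m_0)$ on $(0,m_0)$.

On the other hand, $p(s_{k+1})$ is positive and vanishes at $0$, so its derivative is nonnegative at points $m_j\to0$. At these points $v_{k+1}\le v_k\le M$, while $c(s_{k+1}(m_j))\to0$. This is a contradiction. The function $-v_{k+1}+c(s_{k+1})$ is treated symmetrically, using the endpoint $m=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1d}]
\emph{Step 1: entropy production.} Fix $\psi\in C^2(\R)$ and write $\bar\eta_k=\bar\eta(s_k,v_k)$, $\bar q_k=\bar q(s_k,v_k)$. By \eqref{eq:pair} and \eqref{eq:psystem},
\begin{equation}\label{eq:discent}
 \bar\eta_{k+1}-\bar\eta_k+\tau\,\partial_m\bar q_{k+1}=-B_k^\psi,
\end{equation}
where
\[
 B^\psi_k=\bar\eta_k-\bar\eta_{k+1}-\nabla\bar\eta(s_{k+1},v_{k+1})\cdot(s_k-s_{k+1},v_k-v_{k+1}).
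\]
Suppose that $\psi$ is convex on $[-M,M]$. Then $\int\psi(v+rz)\dd\omega$ is convex in $(r,v)$ and even in $r$ on $\{|v|+|r|\le M\}$, hence nondecreasing in $r\ge0$. Consequently $\bar\eta$ is convex on the convex set $\{|v|+c(s)\le M\}$, and $B_k^\psi\ge0$.

Write $B_k$ for the case $\psi=\xi^2/2$. For general $\psi$, applying the above to $C_\psi\xi^2/2\pm\psi$ gives $|B_k^\psi|\le C_\psi B_k$. The flux $\bar q_{k+1}$ vanishes at $m=0,1$. Integrating and summing \eqref{eq:discent}, we obtain
\begin{equation}\label{eq:diss}
 \sum_{k\ge0}\int_0^1B_k\dd m\le C .
\end{equation}

\emph{Step 2: Eulerian form.} On $[k\tau,(k+1)\tau]$, let $X$, $s=\partial_mX$ and $\hat\eta$ be the linear interpolations in time of $X_k$, $s_k$ and $\bar\eta_k$. At the point $x=X(t,m)$ we have $\rho_\tau=1/s$ and $u_\tau=v_{k+1}$, and we set
\[
 \tilde\eta=\rho_\tau\hat\eta,\qquad\tilde q=u_\tau\tilde\eta+\bar q_{k+1}.
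\]
All these functions are extended by zero outside the fluid. They are uniformly bounded by Lemma \ref{lem:region}. Testing \eqref{eq:discent} with $\varphi(t,X(t,m))$ gives
\begin{equation}\label{eq:eul}
 \iint(\tilde\eta\,\partial_t\varphi+\tilde q\,\partial_x\varphi)\dd x\dd t+\int\eta(\rho_\tau^0,u_\tau^0)\varphi(0,x)\dd x=\int\varphi\dd\beta_\tau ,
\end{equation}
where $\beta_\tau$ is the image of $\tau^{-1}B_k^\psi\dd m\dd t$ under $(t,m)\mapsto(t,X)$. By \eqref{eq:diss}, these measures have uniformly bounded total variation. They are nonnegative if $\psi$ is convex.

\emph{Step 3: consistency.} We claim that $\tilde\eta-\eta(\rho_\tau,u_\tau)$ and $\tilde q-q(\rho_\tau,u_\tau)$ tend to zero in measure. On the relevant range, $\bar\eta$ and $\bar q$ are uniformly continuous functions of $(1/s,v)$, and $\bar q=0$ at $1/s=0$. Hence, for small $\delta>0$, both differences are uniformly small outside the set $N_\delta$ on which
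\[
 |1/s_k-1/s_{k+1}|+|v_k-v_{k+1}|\ge\delta\qquad\text{and}\qquad\min\{s,s_{k+1}\}\le1/\delta .
\]
Let $I$ be the interval between $s_k$ and $s_{k+1}$. Then
\[
 B_k=\tfrac12|v_k-v_{k+1}|^2+\int_I|s_k-\sigma|\,e''(\sigma)\dd\sigma .
\]
If $|1/s_k-1/s_{k+1}|\ge\delta/2$, the left endpoint of $I$ lies in a fixed compact subset of $(0,\infty)$, and the length of $I$ is at least some $h_\delta>0$. Integrating over the leftmost subinterval of length $h_\delta$ gives $B_k\ge c_\delta(1+s_k)$ in this case.

In particular $B_k\ge c_\delta$ on all of $N_\delta$. At points of $N_\delta$ where $s>2/\delta$ we have $s_{k+1}\le1/\delta$ and $s_k\ge s$, so the stronger bound applies. After decreasing $c_\delta$, we get $B_k\ge c_\delta s$ on $N_\delta$. Since ${\rm d}x=s\dd m$, \eqref{eq:diss} yields $|N_\delta|\le C\tau/c_\delta$. This proves the claim.

\emph{Step 4: conclusion.} By Steps 2 and 3, $\partial_t\eta(\rho_\tau,u_\tau)+\partial_xq(\rho_\tau,u_\tau)$ is the sum of a bounded sequence of measures and a sequence tending to zero in $H^{-1}_{\rm loc}$. It is also bounded in $W^{-1,\infty}$. By Murat's lemma \cite{murat}, these two properties imply precompactness in $H^{-1}_{\rm loc}$. Theorem \ref{th:cc} provides an a.e.\ convergent subsequence. Since $\eta$ and $q$ are continuous functions of $(\rho,\rho u)$ on $\{|u|\le M\}$, we can pass to the limit in \eqref{eq:eul} and obtain \eqref{eq:entropy}.
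\end{proof}

\section{Proof of Theorem \ref{th:scheme}}\label{sec:scheme}

\begin{proof}[Proof of Theorem \ref{th:scheme}-(i)]
Assume $\F(\rho_k)<\infty$. Let $\mathcal J$ be $2\tau^2$ times the functional in \eqref{eq:scheme}. By the triangle inequality,
\begin{equation}\label{eq:lower}
 \mathcal J(\mu)\ge-2W_2^2(\rho_k,\rho_{k-1})+2\tau^2\F(\mu),
\end{equation}
so $\inf\mathcal J$ is finite. Along generalized geodesics with base $\rho_k$, $\mathcal J$ satisfies the inequality of Lemma \ref{lem:convex}. Taking $t=1/2$ shows that every minimizing sequence is Cauchy. Completeness and lower semicontinuity give a minimizer $\rho_{k+1}$, of finite energy. Letting $t\to0$ along a generalized geodesic from $\rho_{k+1}$ to $\sigma$, we find
\[
 \mathcal J(\sigma)\ge\mathcal J(\rho_{k+1})+W_2^2(\rho_{k+1},\sigma).
\]
This proves uniqueness. Combined with \eqref{eq:lower} at $\mu=\rho_{k+1}$, it gives \eqref{eq:evi}. The choice $\sigma=\rho_k$ in \eqref{eq:evi} is the energy inequality.
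\end{proof}

\begin{proof}[Proof of Theorem \ref{th:scheme}-(ii)]
The idea is that the pressure vanishes where the constraint is not saturated, as for the projections and gradient flows in \cite{DMSV,AKY}. Assume that $\rho_{k-1}$ and $\rho_k$ are characteristic functions. Let $\rho=\rho_{k+1}$ and $A=\{x\in\D:0<\rho(x)<1\}$. We must show that $|A|=0$.

Let $S_1$ and $S_0=\nabla\beta$ be the optimal maps from $\rho$ to $\rho_k$ and to $\rho_{k-1}$. The interior $O$ of $\{\beta<\infty\}$ has full $\rho$-measure, and $f=|x|^2-2\beta$ is locally Lipschitz on $O$. Fix $\delta>0$ and a compact set $B\subset O\cap A$ on which $\delta\le\rho\le1-\delta$. For $h\in\R^d$ let $B_h=B\cap(B-h)$. The density
\[
 \mu=\rho-\delta\one_{B_h}+\delta\one_{B_h+h}
\]
is admissible. Sending the displaced mass to its old destination, and using duality for the negative term, we get
\begin{align*}
 W_2^2(\mu,\rho_k)-W_2^2(\rho,\rho_k)&\le\delta\int_{B_h}\big(|x+h-S_1(x)|^2-|x-S_1(x)|^2\big)\dd x,\\
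 W_2^2(\mu,\rho_{k-1})-W_2^2(\rho,\rho_{k-1})&\ge\delta\int_{B_h}\big(f(x+h)-f(x)\big)\dd x .
\end{align*}
Insert these bounds in $\mathcal J(\mu)\ge\mathcal J(\rho)$, divide by $|h|$, and let $h\to0$ in an arbitrary fixed direction. Since $|B\setminus B_h|\to0$, the result is
\[
 \int_B\big(x-2S_1+S_0+\tau^2\nabla G\big)\dd x=0 .
\]
As $\delta$ and $B$ are arbitrary, $2S_1=\id+S_0+\tau^2\nabla G$ a.e.\ in $A$. Differentiating at density points and using the convexity of $G$, we obtain $2\nabla S_1\ge I+\nabla S_0$ a.e.\ in $A$. By \eqref{eq:MA}, $\det\nabla S_1=\det\nabla S_0=\rho$ there. Minkowski's determinant inequality gives $2\rho^{1/d}\ge1+\rho^{1/d}$, that is, $\rho\ge1$ a.e.\ in $A$. Hence $|A|=0$.
\end{proof}

\section{Stability in Hilbert spaces}\label{sec:stab}

In this section $H$, $\F$ and $(\rho_k)$ are as in Theorem \ref{th:scheme}-(i). We compare the iteration with a discrete motion whose steps are gradients of convex functions.

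\begin{definition}\label{def:ref}
Let $L\ge1$ and $L\tau\le\frac12$. An \emph{$L$-reference} consists of functions $\theta_0,\dots,\theta_{n-1}$ and $Q_1,\dots,Q_n$ in $C^1(H)$ such that
\[
 \Theta_k=\nabla\theta_k\qquad\text{and}\qquad\RR_k(\mu)=\F(\mu)-\int Q_k\dd\mu
\]
have the following properties.
\begin{itemize}
\item[(R1)] $\Theta_k-\id$ is $L\tau$-Lipschitz, $\nabla Q_k$ is $L$-Lipschitz, and $\RR_k\ge0$.
\item[(R2)] For $1\le k<n$, set $a_k=\tau^{-2}(\Theta_k-2\,\id+\Theta_{k-1}^{-1})$ and
\[
 \omega_k=|\Theta_k-\id|+|\Theta_{k-1}^{-1}-\id|+|a_k+\nabla Q_{k+1}| .
\]
Then $\int\omega_k^2\dd\mu\le L(\tau^2+\RR_k(\mu))$ for every $\mu$ of finite energy.
\item[(R3)] For the same $k$ and $\mu$, \ $\RR_{k+1}((\Theta_k)_\sharp\mu)\le(1+L\tau)\RR_k(\mu)+L\tau^3$.
\end{itemize}
\end{definition}

By (R1), $\theta_k$ is convex and $\Theta_k$ is a bijection with a $(1+2L\tau)$-Lipschitz inverse. Choose optimal plans $\pi_k$ from $\rho_{k-1}$ to $\rho_k$, and define the relative energy
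\[
 \HH_k=\frac1{2\tau^2}\int|x-\Theta_{k-1}(y)|^2\dd\pi_k(y,x)+\RR_k(\rho_k).
\]

\begin{theorem}\label{th:stab}
There are $C,\tau_0>0$, depending only on $L$, such that for $\tau\le\tau_0$ and every $L$-reference,
\[
 \HH_k\le e^{Ck\tau}(\HH_1+\tau^2),\qquad1\le k\le n .
\]
\end{theorem}

\begin{proof}
Fix $1\le k<n$. Write $\Theta=\Theta_k$, $\Lambda=\Theta_{k-1}^{-1}$ and $Q=Q_{k+1}$. Let $(Y,X)\sim\pi_{k+1}$, and set
\[
 r=X-\Theta(Y),\qquad a=a_k(Y),\qquad\e=\|\omega_k(Y)\| .
\]
By (R1) and the definition of $\omega_k$,
\begin{equation}\label{eq:acc}
 \|a+\nabla Q(\Theta(Y))\|+\|a+\nabla Q(\Lambda(Y))\|\le C\e .
\end{equation}

\emph{Step 1: a variational inequality.} Both $(Y,X)$ and $(Y,\Theta(Y))$ are optimal. Hence the laws $\mu_t$ of $X-tr$ form a generalized geodesic with base $\rho_k$, from $\rho_{k+1}$ to $\Theta_\sharp\rho_k$. The last measure has finite energy by (R3). Choose $Z_t\sim\rho_{k-1}$ with $(X-tr,Z_t)$ optimal. Then
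\begin{align*}
 W_2^2(\mu_t,\rho_k)&\le W_2^2(\rho_{k+1},\rho_k)-2t\langle X-Y,r\rangle+t^2\|r\|^2,\\
 W_2^2(\mu_t,\rho_{k-1})&\ge W_2^2(\rho_{k+1},\rho_{k-1})-2t\langle X-Z_t,r\rangle .
\end{align*}
The minimality of $\rho_{k+1}$ and the convexity of $\F$ give
\[
 \langle X-2Y+Z_t,r\rangle\le t\|r\|^2+\tau^2\big(\F(\Theta_\sharp\rho_k)-\F(\rho_{k+1})\big).
\]
Along a sequence $t\to0$, the laws of $(X,Y,Z_t)$ converge in $W_2$. We obtain a triple $(X,Y,Z)$ with $(Y,X)\sim\pi_{k+1}$, $Z\sim\rho_{k-1}$, $(X,Z)$ optimal, and
\begin{equation}\label{eq:VI}
 \langle X-2Y+Z,r\rangle\le\tau^2\big(\F(\Theta_\sharp\rho_k)-\F(\rho_{k+1})\big).
\end{equation}

\emph{Step 2: the potential terms.} Let $b=\Lambda(Y)-Z$, so that $X-2Y+Z=r-b+\tau^2a$. By \eqref{eq:acc} and Taylor's formula,
\[
 \langle a,r\rangle\ge-\E\big[Q(X)-Q(\Theta(Y))\big]-C\|r\|^2-C\e\|r\| .
\]
We insert this in \eqref{eq:VI} and use $\tau^2\e\|r\|\le\tau\|r\|^2+\tau^3\e^2$. The result is
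\begin{equation}\label{eq:step2}
 \langle r-b,r\rangle+\tau^2\RR_{k+1}(\rho_{k+1})\le\tau^2\RR_{k+1}(\Theta_\sharp\rho_k)+C\tau\|r\|^2+C\tau^3\e^2 .
\end{equation}

\emph{Step 3: the change of coupling.} The pair $(Z,Y)$ need not be optimal, so $\HH_k$ does not control $b$. Glue a further variable $Z'$ with $(Z',Y)\sim\pi_k$, and set
\[
 b'=\Lambda(Y)-Z',\qquad \xi=Z'-Z=b-b',\qquad N=\|b\|^2+\|b'\|^2 .
\]
The variables $Z$ and $Z'$ have the same law. Since $(X,Z)$ and $(Y,Z')$ are optimal,
\begin{equation}\label{eq:signs}
 \langle\xi,X\rangle\le0,\qquad A:=\langle\xi,Y\rangle\ge0 .
\end{equation}
If $f$ has an $M$-Lipschitz gradient, expanding both sides of $\E f(Z)=\E f(Z')$ around $\Lambda(Y)$ gives $|\langle\xi,\nabla f(\Lambda(Y))\rangle|\le MN/2$. We apply this to $f=\theta_{k-1}-|x|^2/2$ and to $f=Q$. With \eqref{eq:acc}, we find
\begin{equation}\label{eq:orth}
 |\langle\xi,Y-\Lambda(Y)\rangle|\le\tfrac12L\tau N,\qquad|\langle\xi,a\rangle|\le CN+C\e\sqrt N .
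\end{equation}
Since $\|Z\|=\|Z'\|$, we have
\[
 \|b\|^2-\|b'\|^2=2\langle\xi,\Lambda(Y)\rangle\le2A+L\tau N .
\]
As $L\tau\le\frac12$, this implies $N\le4\|b'\|^2+4A$. Now write
\[
 r=X-Y-(Y-\Lambda(Y))-\tau^2a .
\]
By \eqref{eq:signs} and \eqref{eq:orth}, $\langle\xi,r\rangle\le-A+C\tau N+C\tau^3\e^2$. For small $\tau$, the term $-A$ absorbs the contribution of $A$ to $C\tau N$. Therefore
\begin{equation}\label{eq:step3}
 \langle\xi,r\rangle\le C\tau\|b'\|^2+C\tau^3\e^2 .
\end{equation}

\emph{Step 4: conclusion.} We have
\[
 \langle r-b,r\rangle=\langle r-b',r\rangle-\langle\xi,r\rangle\ge\tfrac12\|r\|^2-\tfrac12\|b'\|^2-\langle\xi,r\rangle
\]
and $\|b'\|\le(1+2L\tau)\|Y-\Theta_{k-1}(Z')\|$. Combine these bounds with \eqref{eq:step2} and \eqref{eq:step3}, divide by $\tau^2$, and use (R2) and (R3). We obtain
\[
 (1-C\tau)\HH_{k+1}\le(1+C\tau)\HH_k+C\tau^3 .
\]
For small $\tau$ and a larger $C$, this gives $\HH_{k+1}+\tau^2\le(1+C\tau)(\HH_k+\tau^2)$. The theorem follows by iteration.
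\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:main}

We construct a reference from the regular flow. Constants may now depend on the flow, but not on $\tau$ or $k$. We write $u=\nabla\Phi$ and $P_-=\max\{-P,0\}$.

For the drop, let $\zeta=|x|^2/2$ and $\hat\D=\R^d$. For the tank, let $\zeta=x_d^2/2$ and $\hat\D=\{x_d\ge0\}$. In the tank, $\Phi$ and $P$ are horizontally periodic, and compactness is understood modulo the periods. All our modifications will preserve evenness with respect to the side walls.

\subsection{Extension of the flow}

The discrete fluid may occupy any part of $\D$. For a liquid, (R3) thus requires a velocity field that compresses no part of $\D$. This is the only place where Definition \ref{def:regular}-(c) is used.

\begin{lemma}\label{lem:ext}
One can modify $\Phi$ and $P$ outside $\overline{\Omega(t)}$ and its reflections, preserving $\Omega(t)$ and properties (a), (b) of Definition \ref{def:regular}, so that $\Phi\in C^4$, $P\in C^\infty$, and:

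(i) $u$, $\Dt u$, $\Dt^2u$ and $\nabla P$ have bounded spatial gradients on $[0,T]\times\R^d$, and $\partial_t\nabla P$ is bounded;

(ii) on $[0,T]\times\D$,
\[
 1+|x|^2\le C(1+P_-),\qquad|\Dt u+\nabla P+\nabla G|^2\le CP_-,\qquad|\Dt P|\le C|P|;
\]

(iii) if $\gamma=\infty$, then $\Delta\Phi\ge0$ on $[0,T]\times\D$.
\end{lemma}

\begin{proof}
In the tank, first multiply $\Phi$ and $P$ by a cutoff in $x_d$, equal to one near $\hat\D$, so that they vanish slightly below the bottom and $P\ge0$ for $x_d\le0$. The remaining modifications take place in $\hat\D$. Far from the fluid, interpolate $P$ with $-\zeta$, so that $P=-\zeta$ for large $\zeta$ and the sign of $P$ is unchanged. By (a), on bounded subsets of $\D$ we have
\begin{equation}\label{eq:dist}
 \dist(x,\Omega(t))\le CP_-(t,x),
\end{equation}
uniformly in $t$. If $\gamma<\infty$, we simply cut off $\Phi$ for large $\zeta$.

Let $\gamma=\infty$. All derivatives of $\Delta\Phi$ vanish on the free surface, so $|\Delta\Phi|\le CP_-^3$ near it. There we also have
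\[
 \Delta(P_-^5)=P_-^3\big(20|\nabla P|^2-5P_-\Delta P\big)\ge cP_-^3 .
\]
Hence $\Phi+MP_-^5$ is $C^4$ and subharmonic on $\{P\ge-2\delta\}$, for large $M$ and small $\delta>0$. Multiply it by a smooth function of $P$ that equals $1$ for $P\ge-\delta$ and $0$ for $P\le-2\delta$. The product $\Phi_1$ is subharmonic outside the compact shell $\Sigma_t=\{-2\delta\le P(t,\cdot)\le-\delta\}$.

Fix $t_0$ and choose $R$ so that $\{P(t_0,\cdot)\ge-2\delta\}\subset\{\zeta<R-1\}$. Let $w$ be the harmonic function on $\{P(t_0,\cdot)<0,\ \zeta<R\}$ that equals $0$ on the free surface and $1$ on $\{\zeta=R\}$; in the tank we take the periodic solution, which is even. By (c), every component of this set reaches $\{\zeta=R\}$, so $w>0$ in it. Extended by zero to the fluid, $w$ is subharmonic on $\{\zeta<R\}$. Choose $\e>0$ with $\e R<\min_{\Sigma_{t_0}}w$, and set
\[
 f=\begin{cases}\max\{w+\e\zeta,\ 3(\zeta-R+1)\}&\text{if }\zeta<R,\\ 3(\zeta-R+1)&\text{if }\zeta\ge R.\end{cases}
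\]
Near $\{\zeta=R\}$ the second term of the maximum is the larger one, so $f$ is subharmonic. The function $(f-\e R)_+$ is then subharmonic, vanishes near $\{P(t_0,\cdot)\ge0\}$, and has Laplacian at least $\e$ near $\Sigma_{t_0}$. In the tank we extend it by zero below the bottom. Convolution with a small radial kernel gives a smooth function with the same three properties, whose gradient is $3\nabla\zeta$ far from the fluid in $\hat\D$.

These properties persist for $t$ near $t_0$. A partition of unity in time yields a smooth $h(t,x)$ that is subharmonic in $x$, vanishes near the fluid, and satisfies $\Delta h\ge c>0$ on every $\Sigma_t$. For large $M'$, the new potential $\Phi=\Phi_1+M'h$ satisfies (iii).

In all cases, far from the fluid $u$ and $\nabla P$ are locally constant multiples of $\nabla\zeta$. This gives (i) and the first bound in (ii). The field $\Dt u+\nabla P+\nabla G$ is Lipschitz in $x$ and vanishes on $\Omega(t)$ by \eqref{eq:bernoulli}. Moreover $\dist^2(x,\Omega(t))\le CP_-$ on $\D$, by \eqref{eq:dist} and the growth of $P_-$. This gives the second bound. Finally, $\Dt P$ is $C^1$, vanishes on the nondegenerate zero set of $P$ by \eqref{eq:liquid} or \eqref{eq:gas}, and is $O(\zeta)$ at infinity. This gives the third bound.
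\end{proof}

\subsection{Construction of the reference}

Let $t_k=k\tau$, $n=\lfloor T/\tau\rfloor$ and $P_k=P(t_k,\cdot)$. Let $\Psi_k$ be the flow map of $u$ from time $t_k$ to time $t_{k+1}$, and let $\hat J_k=\det\nabla\Psi_k=1+O(\tau)$. The field $u$ is tangent to the walls, so $\Psi_k(\D)=\D$. By Lemma \ref{lem:ext}-(ii), on $\D$,
\begin{equation}\label{eq:kappa}
 P_{k+1}\circ\Psi_k=\kappa_kP_k,\qquad|\kappa_k-1|\le C\tau .
\end{equation}
Integrating \eqref{eq:liquid} or \eqref{eq:gas} along trajectories, and using Lemma \ref{lem:ext}-(iii), we get
\begin{equation}\label{eq:jac}
 \begin{aligned}
 &\hat J_k\ge1\ \text{ on }\D,\qquad\hat J_k=1\ \text{ on }\Omega(t_k),&&\text{if }\gamma=\infty,\\
 &\kappa_k=\hat J_k^{\,1-\gamma}\ \text{ on }\Omega(t_k),&&\text{if }\gamma<\infty.
 \end{aligned}
\end{equation}
In particular $(\Psi_k)_\sharp\bar\rho(t_k)=\bar\rho(t_{k+1})$.

The map $\Psi_k$ need not be a gradient. It is one up to third order in $\tau$, because the acceleration $\Dt u=\nabla(\partial_t\Phi+\frac12|\nabla\Phi|^2)$ is a gradient. With a constant $M$ to be chosen, we define
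\begin{align*}
 \theta_k&=\frac{|x|^2}2+\tau\Phi(t_k,\cdot)+\frac{\tau^2}2\Big(\partial_t\Phi+\frac12|\nabla\Phi|^2\Big)(t_k,\cdot)+M\tau^3\zeta,\\
 Q_k&=P_k+G-\int_\D U^*(P_k)\dd x .
\end{align*}
Here $U^*(P)=\sup_{r\ge0}(rP-U(r))$. It equals $P_+$ if $\gamma=\infty$, and $\frac{\gamma-1}\gamma P_+^{\gamma/(\gamma-1)}$ otherwise. For a density $\mu$ of finite energy,
\begin{equation}\label{eq:R}
 \RR_k(\mu)=\int_\D\ell(\mu,P_k)\dd x,\qquad\ell(r,P)=U(r)+U^*(P)-rP\ge rP_- .
\end{equation}
Note that $\RR_k(\bar\rho(t_k))=0$. By Lemma \ref{lem:ext}-(ii),
\begin{equation}\label{eq:moment}
 \int(1+|x|^2)\dd\mu\le C(1+\RR_k(\mu)).
\end{equation}

\begin{lemma}\label{lem:ref}
For suitable $M$ and $L$ and all small $\tau$, the functions $\theta_k,Q_k$ form an $L$-reference. Moreover,
\begin{equation}\label{eq:close}
 |\Theta_k(y)-\Psi_k(y)|+|\Theta_k^{-1}(y)-\Psi_k^{-1}(y)|\le C\tau^3(1+|y|).
\end{equation}
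\end{lemma}

\begin{proof}
Taylor's formula along trajectories and Lemma \ref{lem:ext}-(i) give
\[
 \Psi_k=\id+\tau u(t_k,\cdot)+\tfrac12\tau^2\Dt u(t_k,\cdot)+E_k,
\]
with $|E_k(y)|\le C_0\tau^3(1+|y|)$ and $|\nabla E_k|\le C_0\tau^3$. Thus $\Theta_k=\Psi_k-E_k+M\tau^3\nabla\zeta$. Since $\nabla\Psi_k=I+O(\tau)$, the Jacobian $J_k=\det\nabla\Theta_k$ satisfies
\[
 J_k=\hat J_k+M\tau^3\Delta\zeta-\operatorname{div}E_k+O(\tau^4).
\]
As $\Delta\zeta\ge1$, we can fix $M$ so that, for small $\tau$,
\begin{equation}\label{eq:J}
 \hat J_k\le J_k\le\hat J_k+C\tau^3 .
\end{equation}
Property (R1) follows from Lemma \ref{lem:ext}-(i) and \eqref{eq:R}. The bound \eqref{eq:close} follows from the expansion and the Lipschitz continuity of $\Theta_k^{-1}$.

\emph{Property (R2).} The points $\Psi_{k-1}^{-1}(y)$, $y$, $\Psi_k(y)$ lie on one trajectory. By \eqref{eq:close},
\[
 |a_k(y)-\Dt u(t_k,y)|+|\Theta_k(y)-y|+|\Theta_{k-1}^{-1}(y)-y|\le C\tau(1+|y|).
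\]
Also $|\nabla Q_{k+1}-\nabla Q_k|\le C\tau$. Lemma \ref{lem:ext}-(ii) then gives $\omega_k^2\le C(\tau^2+(P_k)_-)$ on $\D$, and (R2) follows from \eqref{eq:R}.

\emph{Property (R3).} We first check that $\Theta_k(\D)=\D$. On a hyperplane $\{x_i=\text{const}\}$ containing a face of the tank, $u_i$ vanishes at all times. Hence $\Dt u_i=0$ there, and also $\partial_i\zeta=0$. So $\Theta_k$ does not change the coordinate $x_i$ on this hyperplane. Since $\partial_i(\Theta_k)_i>0$, it preserves each side of it.

Let $\mu$ have finite energy. A change of variables gives
\[
 \RR_{k+1}((\Theta_k)_\sharp\mu)=\int_\D\Big(J_kU(\mu/J_k)+J_kU^*(P_{k+1}\circ\Theta_k)-\mu\,P_{k+1}\circ\Theta_k\Big)\dd y .
\]
We replace $(J_k,\Theta_k)$ by $(\hat J_k,\Psi_k)$. By \eqref{eq:J} the first term can only increase, because $J\mapsto JU(r/J)$ is nonincreasing. The second term is supported in a fixed bounded set and changes by $O(\tau^3)$. The third changes by at most $C\tau^3(1+|y|^2)\mu$. By \eqref{eq:kappa} and \eqref{eq:moment},
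\[
 \RR_{k+1}((\Theta_k)_\sharp\mu)\le\int_\D\hat J_k\,\ell\big(\mu/\hat J_k,\kappa_kP_k\big)\dd y+C\tau^3(1+\RR_k(\mu)).
\]
We evaluate the integrand with \eqref{eq:jac}. If $\gamma=\infty$, it equals $\kappa_k\,\ell(\mu,P_k)$. If $\gamma<\infty$, it equals $\hat J_k^{\,1-\gamma}\ell(\mu,P_k)$ on $\Omega(t_k)$, and $\hat J_k^{\,1-\gamma}U(\mu)+\kappa_k\mu(P_k)_-$ elsewhere. In every case it is at most $(1+C\tau)\ell(\mu,P_k)$. This proves (R3).
\end{proof}

\subsection{The error estimate}

\begin{proof}[Proof of Theorem \ref{th:main}]
We first bound $\HH_1$. Since $\frac12I\le\nabla^2\theta_0\le\frac32I$,
\[
 \tfrac13|x-\Theta_0(y)|^2\le\theta_0(y)+\theta_0^*(x)-x\cdot y\le|x-\Theta_0(y)|^2 .
\]
Among all plans from $\rho_0$ to $\rho_1$, the integral of the middle term is minimized by $\pi_1$. Comparing with the plan induced by $\Psi_0$ and using \eqref{eq:close}, we get
\[
 \int|x-\Theta_0(y)|^2\dd\pi_1\le3\int|\Psi_0-\Theta_0|^2\dd\rho_0\le C\tau^6 .
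\]
Since $\RR_1(\rho_1)=0$, this gives $\HH_1\le C\tau^4$. By Theorem \ref{th:stab} and Lemma \ref{lem:ref}, $\HH_k\le C\tau^2$ for $1\le k\le n$. In other words, for $(Y,X)\sim\pi_k$,
\begin{equation}\label{eq:final}
 \|X-\Theta_{k-1}(Y)\|\le C\tau^2,\qquad\RR_k(\rho_k)\le C\tau^2 .
\end{equation}

Let $d_k=W_2(\rho_k,\bar\rho(t_k))$. We pass from $\rho_k$ to $\bar\rho(t_k)$ through $(\Theta_{k-1})_\sharp\rho_{k-1}$ and $(\Theta_{k-1})_\sharp\bar\rho(t_{k-1})$. By \eqref{eq:final}, (R1) and \eqref{eq:close},
\[
 d_k\le C\tau^2+(1+L\tau)d_{k-1}+C\tau^3 .
\]
As $d_0=0$, we conclude that $d_k\le C\tau$. In particular the second moments of the $\rho_k$ are bounded.

Next, $v_k(X)=(X-Y)/\tau$, and
\[
 \big|\tau^{-1}(\Theta_{k-1}(y)-y)-u(t_k,\Theta_{k-1}(y))\big|\le C\tau(1+|y|).
\]
Since $u$ is Lipschitz in $x$, \eqref{eq:final} yields
\begin{equation}\label{eq:vel}
 \|v_k-u(t_k,\cdot)\|_{L^2(\rho_k)}\le C\tau .
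\end{equation}
We have not modified $u$ on $\Omega(t_k)$, so \eqref{eq:rate} is proved.

Finally, let $\gamma=\infty$. By Theorem \ref{th:scheme}-(ii), $\rho_k=\one_{\Omega_k}$, and \eqref{eq:R} becomes $\RR_k(\rho_k)=\int_{\Omega_k\triangle\Omega(t_k)}|P_k|\dd x$. The nondegeneracy of $P$ gives $|\D\cap\{|P_k|\le\tau\}|\le C\tau$. Therefore
\[
 |\Omega_k\,\triangle\,\Omega(t_k)|\le C\tau+\tau^{-1}\RR_k(\rho_k)\le C\tau ,
\]
which is \eqref{eq:sets}.
\end{proof}

The continuous flow inherits the metric inequality satisfied by the iteration.

\begin{corollary}
For every regular flow and every $\sigma$ of finite energy, in the sense of distributions on $(0,T)$,
\[
 \frac{{\rm d}^2}{{\rm d}t^2}\,\frac12W_2^2(\bar\rho(t),\sigma)\le\int|\nabla\Phi|^2\dd\bar\rho(t)+\F(\sigma)-\F(\bar\rho(t)).
\]
\end{corollary}

\begin{proof}
Multiply \eqref{eq:evi} by $\tau\varphi(t_k)$, where $0\le\varphi\in C_c^\infty(0,T)$, and sum by parts. The distances converge by \eqref{eq:rate}, and the kinetic terms $\|v_k\|^2_{L^2(\rho_k)}$ converge by \eqref{eq:rate} and \eqref{eq:vel}. For the last term, use the lower semicontinuity of $\F$ and Fatou's lemma.
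\end{proof}

\subsection{An example showing that the rate is optimal}\label{ssec:example}

Take $\D=\R^d$, $\gamma=\infty$ and $G=|x|^2/2$. Let $B$ be the centered ball of unit volume, let $R$ be its radius, and let $m(t)=e_1\cos t$. The functions
\[
 P=\tfrac12\big(R^2-|x-m(t)|^2\big),\qquad\Phi=\dot m(t)\cdot x+b(t),
\]
with a suitable scalar $b$, form a regular flow with $\Omega(t)=B+m(t)$.

Suppose that $\rho_{k-1}$ and $\rho_k$ are translates of $\one_B$. The functional in \eqref{eq:scheme} then splits into a function of the mean of $\mu$ and the function
\[
 \frac1{2\tau^2}W_2^2(\mu^\circ,\one_B)+\F(\mu^\circ)
\]
of its centered translate $\mu^\circ$. Both terms of the latter are minimized by $\one_B$. Hence $\Omega_k=B+m_ke_1$, where
\[
 (1+\tau^2)m_{k+1}=2m_k-m_{k-1},\qquad m_0=1,\quad m_1=\cos\tau .
\]
The characteristic roots are $(1\pm i\tau)^{-1}$. Uniformly for $t_k\le T$, we find
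\[
 m_k=\cos t_k+\frac\tau2(\sin t_k-t_k\cos t_k)+O(\tau^2).
\]
Thus, for every $T>0$, the maxima over $k$ of the left-hand sides of \eqref{eq:rate} and \eqref{eq:sets} are at least $c\tau$ for some $c>0$ and all small $\tau$.

\end{document}
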